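\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Binary common causes of Simpson's paradox:\\ a short proof via counting roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Simpson's paradox, two events $a_1$ and $a_2$ are associated in one direction for each value of a variable $B$, and in the opposite direction when $B$ is ignored. Hovhannisyan and Allahverdyan proved that if a binary variable $C$ screens both events from $B$, then the association for each value of $C$ agrees with the one for each value of $B$. We give a proof of this theorem in a few lines. The aggregated $2\times2$ table and the two tables conditioned on $B$ are mixtures of the two tables conditioned on $C$. The determinant of a mixture is quadratic in its weight, and the paradox uses up both roots of this quadratic. Hence no further change of sign is possible. The proof needs no inversion formulas, auxiliary inequalities or case distinctions, and it allows $B$ to take any finite number of values. With a linear function in place of the quadratic one, the same reasoning gives the Gaussian version of the theorem.
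\end{abstract}

\noindent{\small\bfseries\textit{Impact Statement}---The theorem determines the direction of an association at the level of a cause that is never observed. The present proof shows what this conclusion rests on: a two-valued cause confines all the relevant tables to one straight line. It is short enough to be taught together with the paradox.}

\section{Introduction}
\label{intro}

\IEEEPARstart{P}{ooling} two populations can reverse an association that is present in both of them. This effect, known as Simpson's paradox, has been studied since the early days of statistics \cite{yule,simpson,blyth}. It leaves a decision-maker with two incompatible recommendations, an aggregated one and a fine-grained one. The choice between them is usually made with extra assumptions on exchangeability or causal structure \cite{lindley,pearl}.

Hovhannisyan and Allahverdyan \cite{ha} assume that the pair $A=(A_1,A_2)$ under study and the lurking variable $B$ have a common cause $C$, which may be unobserved. Their main result (Theorem 1 of Ref.~\cite{ha}) is that for binary $A_1$, $A_2$ and $B$, every binary $C$ supports the fine-grained recommendation. Here we deduce this result from the fact that a quadratic polynomial has at most two roots.

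Section \ref{formulation} fixes the notation and discusses earlier work. Section \ref{common} states and proves the theorem, and then looks at non-binary variables. Section \ref{gauss} treats the Gaussian counterpart (Theorem 2 of Ref.~\cite{ha}), and section \ref{conclusion} concludes. The Appendix adds a quantitative bound. None of our proofs uses a result from the cited papers.

\section{Formulation of the paradox and earlier work}
\label{formulation}

\subsection{The paradox for binary variables}

Let $A_1=\{a_1,\bar a_1\}$, $A_2=\{a_2,\bar a_2\}$ and $B=\{b,\bar b\}$. Simpson's paradox consists of the inequalities
\begin{align}
p(a_1|a_2)&<p(a_1|\bar a_2),\label{s1}\\
p(a_1|a_2,b)&>p(a_1|\bar a_2,b),\label{s2}\\
p(a_1|a_2,\bar b)&>p(a_1|\bar a_2,\bar b).\label{s3}
\end{align}
For an event $E$ of positive probability, arrange $p(A|E)$ in the table
\begin{equation}
T_E=\begin{pmatrix}
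p(a_1,a_2|E)&p(a_1,\bar a_2|E)\\
p(\bar a_1,a_2|E)&p(\bar a_1,\bar a_2|E)
\end{pmatrix},
\end{equation}
and write $T$ for the unconditioned table. Adding the first row to the second gives the standard formula
\begin{align}
\det T_E={}&p(a_2|E)\,p(\bar a_2|E)\nonumber\\
&\times[\,p(a_1|a_2,E)-p(a_1|\bar a_2,E)\,].
\label{det}
\end{align}
Thus the direction of the association is the sign of the determinant. (If $\det T_E\neq0$, neither column vanishes, so both probabilities in the square brackets are defined.) In particular, (\ref{s1}--\ref{s3}) read
\begin{equation}
\det T_b>0,\qquad \det T<0,\qquad \det T_{\bar b}>0.
\label{signs}
\end{equation}

\subsection{Earlier work}

\subsubsection{The original proof}

The only earlier proof of the theorem known to us is the one in Ref.~\cite{ha}.\footnote{Our comparison and theorem numbers refer to the arXiv text of Ref.~\cite{ha}.} It solves the common cause equations for $p(a_1|a_2,c)$ and $p(c|a_2)$, which become rational functions of the unknown $p(B|C)$. From the paradox it then derives an ordering of the four probabilities $p(a_1|A_2,B)$ and three auxiliary inequalities. Finally, it compares the rational functions in two cases, distinguished by the signs of the denominators, with a different form of the inversion formula in each case. The proof in section \ref{main} needs none of these steps.

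\subsubsection{Geometry of $2\times2$ tables}

Our tools are classical. The determinant of a mixture of two tables lies behind Yule's observation that pooling can create an association \cite{yule}, and behind Reichenbach's conjunctive fork \cite{reich}. Fienberg and Gilbert \cite{fg} represented tables as points of a tetrahedron, in which independence is a quadric surface. Geometric treatments of pooling and of Simpson's paradox can be found in Refs.~\cite{shapiro,good,sf}; the last one also discusses latent class models. What we add is the observation that the theorem of Ref.~\cite{ha} follows from counting the intersections of a line with that quadric.

\subsubsection{Misclassified confounders}

In epidemiology the same model appears with $B$ as a noisy measurement of a binary confounder $C$. Greenland \cite{greenland} argued that the effect adjusted for $B$ lies between the crude effect and the effect adjusted for $C$. Ogburn and VanderWeele \cite{ov} proved this under a monotonicity condition, and Pe\~na \cite{pena} showed that the condition can be checked from observed data. These statements concern effects averaged over $C$, whereas the theorem below fixes the sign for each value of $C$.

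\section{Common causes and the proof of the theorem}
\label{common}

\subsection{The screening condition}

Following Refs.~\cite{reich,ha}, we call $C$ a common cause (or screening variable) for $A$ and $B$ if
\begin{equation}
p(A,B|C)=p(A|C)\,p(B|C).
\label{screen}
\end{equation}
Multiplying by $p(C)/p(B)$ and summing over $C$ gives
\begin{equation}
p(A|B)={\sum}_C\,p(C|B)\,p(A|C).
\label{mix}
\end{equation}
Under the paradox both values of a binary $C$ have positive probability, because a constant $C$ would give $T_b=T$.

\subsection{A binary cause supports the fine-grained option}
\label{main}

{\bf Theorem 1} (Hovhannisyan and Allahverdyan \cite{ha}){\bf:} Assume (\ref{s1}--\ref{s3}). Then every binary $C=\{c,\bar c\}$ that obeys (\ref{screen}) satisfies
\begin{align}
p(a_1|a_2,c)&>p(a_1|\bar a_2,c),\nonumber\\
p(a_1|a_2,\bar c)&>p(a_1|\bar a_2,\bar c).
\label{goal}
\end{align}

{\it Proof.} The function
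\begin{equation}
f(t)=\det[\,t\,T_c+(1-t)\,T_{\bar c}\,]
\label{f}
\end{equation}
is a polynomial of degree at most two. Put $u=p(c|b)$, $v=p(c)$ and $w=p(c|\bar b)$. By (\ref{mix}) and the law of total probability, the matrix in (\ref{f}) equals $T_b$, $T$, $T_{\bar b}$ at $t=u,v,w$, respectively. So (\ref{signs}) says
\begin{equation}
f(u)>0,\qquad f(v)<0,\qquad f(w)>0.
\end{equation}
Since $v=p(b)u+p(\bar b)w$ lies between $u$ and $w$, the polynomial $f$ has two distinct roots in the open interval with endpoints $u$ and $w$. It can have no other roots, so it stays positive outside this interval. As $u,w\in[0,1]$, we get $\det T_c=f(1)>0$ and $\det T_{\bar c}=f(0)>0$. By (\ref{det}), this is (\ref{goal}). \done

\medskip
Ref.~\cite{ha} mentions two variants of the set-up, and both are covered. The paradox with all inequalities reversed is obtained by interchanging $a_2$ and $\bar a_2$. If $A_2$ is only a label, screening takes the form $p(A_1,B|A_2,C)=p(A_1|A_2,C)p(B|C)$. Giving each label probability $1/2$ then produces (\ref{screen}) and changes none of the quantities in (\ref{s1}--\ref{s3}, \ref{goal}).

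\subsection{Non-binary variables}

Theorem 1 remains true when $B$ takes any finite number of values, with (\ref{s2}) assumed for each of them. In the proof, take $u$ and $w$ to be the smallest and the largest of the numbers $p(c|B)$. Their weighted mean $v=p(c)$ again lies between $u$ and $w$, and nothing else changes.

By contrast, it matters that $C$ is binary: mixtures of three tables fill a triangle, whose vertices need not lie on the line through $T_b$ and $T_{\bar b}$. Ref.~\cite{ha} reports from numerical examples that a three-valued cause can support either option of the paradox, or neither. Here is an exact example. Let
\begin{equation}
N=\begin{pmatrix}4&7\\2&4\end{pmatrix},
\end{equation}
and let $R$ be a symmetric matrix with $0\le R\le N$ entrywise. Define the joint distribution by the tables
\begin{align}
p(A,b,c_1)&=(N-R)/34,\nonumber\\
p(A,\bar b,c_2)&=(N-R)^{\rm T}/34,\\
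p(A,b,c_3)=p(A,\bar b,c_3)&=R/34,\nonumber
\end{align}
with all other probabilities zero. Given $c_1$ or $c_2$, the variable $B$ is constant, and given $c_3$ it is a fair coin independent of $A$. Hence (\ref{screen}) holds. For every $R$ the observed tables are $T_b=N/17$ and $T_{\bar b}=N^{\rm T}/17$, with $p(b)=1/2$. They show the paradox, since $\det N=2$ and $\det(N+N^{\rm T})=-17$. For
\begin{equation}
R=\begin{pmatrix}0&1\\1&4\end{pmatrix},\quad
\begin{pmatrix}3&2\\2&3\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&1\end{pmatrix},
\end{equation}
the pair $(\det(N-R),\det R)$ equals $(-6,-1)$, $(1,5)$ and $(-5,1)$. These three causes support, respectively, the aggregated option, the fine-grained option, and neither.

\section{Counting roots for Gaussian variables}
\label{gauss}

Now let $A_1$, $A_2$, $B$ and the cause $X$ be jointly Gaussian scalars. Association is measured by covariance. Recall that Gaussian conditional covariances do not depend on the value of the conditioning variable.

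\medskip
{\bf Theorem 2} (Hovhannisyan and Allahverdyan \cite{ha}){\bf:} Let $(A_1,A_2)$ be independent of $B$ given $X$, and assume
\begin{equation}
\cov(A_1,A_2)\,\cov(A_1,A_2|B)<0.
\label{gs}
\end{equation}
Then $\cov(A_1,A_2|X)$ has the sign of $\cov(A_1,A_2|B)$.

{\it Proof.} Linear regression gives $A_i=k_iX+\xi_i$, where $\xi=(\xi_1,\xi_2)$ is independent of $X$. By screening, $\xi$ is also independent of $B$ given $X$. Hence $\xi$ is independent of the pair $(X,B)$. With $g(s)=\cov(\xi_1,\xi_2)+k_1k_2s$, we therefore have
\begin{align}
\cov(A_1,A_2|X)&=g(0),\nonumber\\
\cov(A_1,A_2|B)&=g(\var(X|B)),\label{three}\\
\cov(A_1,A_2)&=g(\var X),\nonumber
\end{align}
where $0\le\var(X|B)\le\var X$. By (\ref{gs}), $g$ has a root strictly between $\var(X|B)$ and $\var X$. Being linear, it has no other root, so it keeps its sign on $[0,\var(X|B)]$. \done

\medskip
The formulas (\ref{three}) and the final sign comparison appear, in other notation, in Ref.~\cite{ha}. The saving here is only in their derivation, which there goes through Gaussian integration and two matrix inversion formulas.

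\section{Conclusion}
\label{conclusion}

A binary common cause places the five tables $T_c$, $T_b$, $T$, $T_{\bar b}$, $T_{\bar c}$ on one line, in this order up to interchanging $c$ and $\bar c$. Along a line the association changes sign at most twice, and Simpson's paradox puts both changes between $T_b$ and $T_{\bar b}$. This proves the main theorem of Ref.~\cite{ha} and extends it to any finite-valued $B$. For a scalar Gaussian cause only one change of sign is available, and the paradox again accounts for it.

\appendix[A quantitative form of Theorem 1]

The fact that the determinant is quadratic also yields an identity, which is not needed above and gives an independent check of Theorem 1. Let $J_E=p(E)T_E$ be the table of joint probabilities, and put $\alpha=p(b|c)$, $\beta=p(b|\bar c)$. By (\ref{screen}), $J_b=\alpha J_c+\beta J_{\bar c}$ and $J_{\bar b}=(1-\alpha)J_c+(1-\beta)J_{\bar c}$. Eliminating $J_{\bar c}$, as in the first step of Ref.~\cite{ha}, gives
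\begin{equation}
(\alpha-\beta)J_c=(1-\beta)J_b-\beta J_{\bar b}.
\end{equation}
Any $2\times2$ matrices $P$, $Q$ satisfy
\begin{align}
\det(xP+yQ)={}&(x-y)(x\det P-y\det Q)\nonumber\\
&+xy\det(P+Q).
\end{align}
Taking $x=1-\beta$, $y=-\beta$ and using $J_b+J_{\bar b}=T$, we find
\begin{align}
(\alpha-\beta)^2\det J_c={}&(1-\beta)\det J_b+\beta\det J_{\bar b}\nonumber\\
&-\beta(1-\beta)\det T.
\end{align}
Under (\ref{signs}) it follows that
\begin{equation}
(\alpha-\beta)^2\det J_c\ge\min[\det J_b,\det J_{\bar b}]>0.
\end{equation}
By symmetry the same bound holds for $\bar c$. Only $\det T\le0$ was used, so equality may be allowed in (\ref{s1}).

\end{document}
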